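\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Optimal superefficiency of adapted estimators of the drift of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fractional Brownian motion with Hurst parameter $H<\frac12$, we find the largest amount by which an adapted estimator of the drift can beat the Cram\'er--Rao bound, uniformly over drifts of bounded energy. We obtain the rate and the exact asymptotic constant. The gain is of larger order than the James--Stein gain, and falls to that order when $H\ge\frac12$. We then construct one adapted estimator that attains the optimal gain without knowing the energy or the horizon, and that dominates the maximum likelihood estimator on every horizon.
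\end{abstract}

\section{Introduction}

Let $H\in(0,1)$, $T>0$ and $d\ge1$. Let $B=(B^1,\dots,B^d)$ be a fractional Brownian motion (fBm), whose independent centered Gaussian components have covariance
\[
\gamma_t(s):=E(B^i_sB^i_t)=\tfrac12\left(s^{2H}+t^{2H}-|t-s|^{2H}\right).
\]
We observe $X_t=\theta_t+B_t$ for $t\in[0,T]$, and write $E_\theta$ for the corresponding expectation. As in \cite{EOO}, the deterministic drift $\theta$ belongs to
\[
M=\Big\{\theta=\int_0^\cdot\dot\theta_sds:\ \dot\theta^i\in L^2([0,T]),\ \theta^i\in I_{0^+}^{H+\frac12}(L^2([0,T])),\ i=1,\dots,d\Big\},
\]
where $I_{0^+}^{a}$ is the Riemann--Liouville integral. The second condition follows from the first when $H\le\frac12$. An estimator $\delta$ is \emph{adapted} if $\delta_t$ is a function of $(X_s)_{s\le t}$. The risk of $\delta$ and its gain over $X$ are
\[
\R_T(\theta,\delta)=E_\theta\int_0^T\|\delta_t-\theta_t\|^2dt,\qquad
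\G_T(\theta,\delta)=\frac{dT^{2H+1}}{2H+1}-\R_T(\theta,\delta).
\]

For a normal mean in dimension at least three, the gain can be made positive everywhere \cite{Stein56,JS}. It is also known how large it can be. The best gain that holds uniformly on a large ball has the order of the inverse squared radius \cite{Levit,Bickel}, and the James--Stein estimator already has this order.

For the drift of a Gaussian process, estimators with positive gain were constructed in \cite{BW,PR,MPT}. They use the future of the path. Es-Sebaiy, Ouassou and Ouknine \cite{EOO} studied adapted estimators for fBm with $H<\frac12$. They showed that the maximum likelihood estimator $X$ attains a Cram\'er--Rao bound, and that for $d\ge3$ it is dominated by \emph{memoryless} estimators $X_t+g(X_t,t)$ of James--Stein type. This leaves two questions. How much can an adapted estimator gain? Can the best gain be reached by an estimator that is never worse than $X$?

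To answer them, put
\[
M_T(\rho)=\Big\{\theta\in M:\int_0^T\|\dot\theta_t\|^2dt\le dT\rho\Big\},\qquad
\G^{\rm ad}(T,\rho)=\sup_{\delta\text{ adapted}}\ \inf_{\theta\in M_T(\rho)}\G_T(\theta,\delta).
\]
Define $\G^{\rm all}$ and $\G^{\rm mem}$ in the same way, using all estimators based on $(X_s)_{s\le T}$ and memoryless estimators respectively. Throughout,
\[
p=\frac H{1-H},\qquad \eta=\rho\,T^{2-2H}.
\]
The limit $\eta\to\infty$ covers long observation, large energy and, after rescaling, small noise.

In Section 3 we prove that, for $H<\frac12$ and every $d$,
\begin{equation}\label{main}
\G^{\rm ad}(T,\rho)=(1+o(1))\,d\,C_H\,T\rho^{-p}\qquad(\eta\to\infty).
\end{equation}
The constant $C_H$, the optimal filter and the least favourable spectrum all come from the fixed point of an explicit contraction of ratio $\frac12$. We have no closed form for $C_H$, but we give explicit bounds that meet as $H\to0$ and as $H\to\frac12$. For fixed $T$, memoryless estimators can guarantee only $O(\rho^{-1})$, a vanishing fraction of (\ref{main}). For $H\ge\frac12$ we show that $\rho^{-1}$ is the optimal order. The restriction $H<\frac12$ of \cite{EOO} therefore marks a phase transition.

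In Section 4 we construct an adapted estimator $\widehat\delta$, depending on neither $T$ nor $\rho$, which attains (\ref{main}) and satisfies
\[
\R_T(\theta,\widehat\delta)<\R_T(\theta,X)\qquad\text{for all }T>0\text{ and all }\theta.
\]

Formula (\ref{main}) is an adapted counterpart of Pinsker's theorem \cite{Pinsker}, in the second order form found by Golubev and Levit \cite{GL} for distribution functions. The use of a Gaussian prior concentrated on the ball is Pinsker's. Our formula for $\G^{\rm all}$, given for comparison, is an analogue of \cite{GL}. Minimax filtering through least favourable spectra is studied in \cite{GP,KP}. For a signal in white noise, the adapted minimax risk reduces to a channel capacity \cite{NW}. Exact filtering errors in fractional noise are obtained in \cite{ACKM}, for a signal with a known Gaussian law. To our knowledge, neither (\ref{main}) nor an estimator with the properties of $\widehat\delta$ was known. Our construction borrows the exponential weighting of unbiased risk estimates from \cite{LB}, and weights with a separate temperature for each scale from \cite{BDHN}.

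\section{Preliminaries}

We collect the facts about fBm and analytic functions used below. Integrals in $\omega$ are over $\mathbb R$, and $\widehat K(\omega)=\int e^{-i\omega u}K(u)du$. The letters $c,C$ denote positive constants that do not depend on $T$, $\rho$ or $\theta$.

By self-similarity, each of the three optimal gains satisfies
\begin{equation}\label{scale}
\G(T,\rho)=T^{2H+1}\G(1,\eta).
\end{equation}
Since $T\rho^{-p}=T^{2H+1}\eta^{-p}$, the ratio $\G(T,\rho)/(T\rho^{-p})$ depends on $(T,\rho)$ only through $\eta$. The covariance has derivative
\[
\dot\gamma_t(s)=H\left(s^{2H-1}+\sgn(t-s)|t-s|^{2H-1}\right)
\]
and spectral representation
\begin{equation}\label{spec}
\gamma_t(s)=\int(e^{i\omega s}-1)(e^{-i\omega t}-1)N(\omega)d\omega,\qquad N(\omega)=c_H|\omega|^{-1-2H},
\end{equation}
where $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$.

Let $d=1$, and let $F$ be a Borel function of a continuous path such that $r\mapsto F(x+r\gamma_t)$ is locally Lipschitz for every $x$. Its derivative at $r=0$, denoted $D_tF(x)$, exists almost surely at $x=X$. If $F(X)\in L^2$ and $D_tF(X)\in L^1$, then
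\begin{equation}\label{stein}
E_\theta[F(X)B_t]=E_\theta[D_tF(X)].
\end{equation}
Indeed, $B-t^{-2H}B_t\gamma_t$ is independent of $B_t$, and conditioning on it reduces (\ref{stein}) to Stein's one-dimensional identity \cite{Stein81}.

Suppose next that $\theta$ is drawn from a prior, independently of $B$. If $\delta_t$ and $X_t$ are measurable for a $\sigma$-field $\mathcal A$, then writing $\delta_t-\theta_t=B_t-(X_t-\delta_t)$ gives
\begin{equation}\label{bayes}
E\|\delta_t-\theta_t\|^2\ge d\,t^{2H}-E\big\|E[B_t\mid\mathcal A]\big\|^2 .
\end{equation}

Let $\Pi_x(\omega)=x/(\pi(x^2+\omega^2))$, $x>0$, be the Poisson kernel of the right half-plane. We use the following facts from \cite[Chapters I and II]{Garnett}. A bounded holomorphic function $U$ on this half-plane has boundary values almost everywhere, and $U(x)=\int\Pi_x(\omega)U(i\omega)d\omega$. If $m$ is even and $\int\Pi_1|\log m|<\infty$, there is a holomorphic function $\Psi$, the \emph{outer function} of modulus $m$, with
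\[
\log|\Psi(x+iy)|=\int\Pi_x(\omega-y)\log m(\omega)d\omega .
\]
It is positive on $(0,\infty)$, and $|\Psi(i\omega)|=m(\omega)$ almost everywhere. The functions $1$, $z$ and $z/(1+z)$ are outer.

Finally, let $H<\frac12$ and define two measures on $(0,\infty)$ by
\[
\mu(dx)=2c_H\cos(\pi H)\,x^{-1-2H}dx,\qquad \nu(dy)=\frac{2\cos(\pi H)}{\pi}\,\frac{y^{-2H}}{1+y^2}\,dy .
\]
Then $\nu$ is a probability measure with mean $\cot(\pi H)$. For $\psi\ge0$, the substitution $x=|\omega|y$ gives
\begin{equation}\label{mix}
Q_\psi(\omega):=\int_0^\infty\Pi_x(\omega)\psi(x)\mu(dx)=N(\omega)\int_0^\infty\psi(|\omega|y)\nu(dy).
\end{equation}
In particular $N=\int\Pi_x\,\mu(dx)$. This is the spectral form of the familiar representation of fBm by Ornstein--Uhlenbeck processes; compare \cite{CC}.

\section{The maximum likelihood estimator and a Pinsker type bound}

We assume $H<\frac12$, except in Theorem \ref{t2}. For a positive function $\psi$ on $(0,\infty)$, set
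\[
m_\psi(\omega)=\min\Big\{|\omega|,\sqrt{Q_\psi(\omega)/N(\omega)}\Big\},\qquad
\mathcal T\psi(x)=\exp\int\Pi_x(\omega)\log m_\psi(\omega)d\omega .
\]
Let $\mathcal S$ be the set of Borel functions such that $c\min(x,1)\le\psi(x)\le\min(x,1)$ for some $c=c(\psi)>0$. It is complete for the distance $\sup_x|\log(\psi_1(x)/\psi_2(x))|$.

\begin{lemma}\label{l1}
The map $\mathcal T$ sends $\mathcal S$ into itself and is a contraction of ratio $\frac12$.
\end{lemma}

\begin{proof}
For $\psi\in\mathcal S$, (\ref{mix}) gives $c\,\nu([1,\infty))\min(|\omega|,1)\le Q_\psi/N\le1$. Hence, for some $c'>0$,
\begin{equation}\label{mb}
c'\left|\frac{i\omega}{1+i\omega}\right|\le m_\psi(\omega)\le\min(|\omega|,1).
\end{equation}
Taking Poisson integrals of the logarithms, we get $c'x/(1+x)\le\mathcal T\psi(x)\le\min(x,1)$. If $\psi_1\le a\psi_2$ with $a\ge1$, then $m_{\psi_1}\le\sqrt a\,m_{\psi_2}$, so $\mathcal T\psi_1\le\sqrt a\,\mathcal T\psi_2$.
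\end{proof}

From now on $\psi$ is the unique fixed point, $Q=Q_\psi$, $m=m_\psi$, and $\Psi$ is the outer function of modulus $m$. Thus $\Psi=\psi$ on $(0,\infty)$, and (\ref{mb}) gives
\begin{equation}\label{Pb}
c\min(|z|,1)\le|\Psi(z)|\le\min(|z|,1),\qquad \operatorname{Re}z>0.
\end{equation}
Define
\begin{equation}\label{const}
A=\int_0^\infty\psi\,d\mu,\qquad C_H=p^pA^{1+p},\qquad f(\omega)=\big(Q(\omega)-\omega^2N(\omega)\big)_+ .
\end{equation}
By (\ref{mix}), $Q\le N\min(1,|\omega|\cot\pi H)$. Therefore
\begin{equation}\label{fb}
0\le f(\omega)\le C|\omega|^{-2H}1_{\{|\omega|\le1\}}.
\end{equation}
The function $f$ will be the least favourable spectral density of $\dot\theta$, and $\Psi$ the transfer function that best extracts the noise. The next lemma expresses this duality.

\begin{lemma}\label{l2}
If $U$ is holomorphic on the right half-plane and $|U(z)|/\min(|z|,1)$ is bounded, then
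\begin{equation}\label{dual}
\Big|\int U(i\omega)N(\omega)d\omega\Big|^2\le A\int|U(i\omega)|^2\Big(N(\omega)+\frac{f(\omega)}{\omega^2}\Big)d\omega .
\end{equation}
Moreover,
\begin{equation}\label{ids}
\int\Psi(i\omega)Nd\omega=A,\qquad \int|\Psi(i\omega)|^2Nd\omega=(1-p)A,\qquad\int fd\omega=pA .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{Pb}), both $U$ and $U/\Psi$ are bounded. Also $\int|U(i\omega)|Nd\omega<\infty$, because $H<\frac12$, and $\int Qd\omega=A$. Two applications of the Poisson formula and Fubini's theorem give
\[
\int U(i\omega)Nd\omega=\int_0^\infty U\,d\mu=\int_0^\infty\frac U\Psi\,\psi\,d\mu=\int\frac{U(i\omega)}{\Psi(i\omega)}\,Q\,d\omega .
\]
The definitions of $m$ and $f$ imply $Q/m^2=N+f/\omega^2$ and $m^2N=Q-f$. Hence (\ref{dual}) follows from the Cauchy--Schwarz inequality. The choice $U=\Psi$ gives the first identity in (\ref{ids}).

Put $F=\int fd\omega$, so that $\int m^2Nd\omega=A-F$. Apply (\ref{dual}) to $U(z)=\Psi(hz)$, using $|\Psi(ih\omega)|\le h|\omega|$ in the term that contains $f$. We obtain
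\[
h^{4H}A\le h^{2H}(A-F)+h^2F\qquad(h>0),
\]
with equality at $h=1$. The derivatives at $h=1$ must agree, which gives $F=pA$.
\end{proof}

For estimators that may use the future, the corresponding objects are
\begin{gather*}
\Psi^*(i\omega)=\min(|\omega|,1),\qquad f^*(\omega)=|\omega|(1-|\omega|)_+N(\omega),\\
A^*=\frac{c_H}{H(1-2H)},\qquad C_H^*=p^p(A^*)^{1+p}.
\end{gather*}
Direct integration shows that they satisfy (\ref{fb}) and (\ref{ids}). Since $N+f^*/\omega^2=N/\Psi^*$, the Cauchy--Schwarz inequality gives (\ref{dual}) with $A^*$ and $f^*$, with no analyticity assumption on $U$.

We now turn $\Psi$ into filters with finite memory. Let $K\in L^2(\mathbb R)$ be the real function with $\widehat K(\omega)=\Psi(i\omega)/(i\omega)$. By (\ref{Pb}), $\|K\|_2\le1$, and by the Paley--Wiener theorem $K$ vanishes on $(-\infty,0)$. For an integer $k\ge5$, put
\[
K_k(u)=k\int_{u-1/k}^uK(v)\,(1-|v|/k)_+\,dv .
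\]
This function is absolutely continuous, it is supported in $[0,k+1]$, and $\|K_k\|_1\le\sqrt k$. To obtain $\widehat K_k$, one convolves $\widehat K$ with the Fej\'er probability density $(1-\cos k\omega)/(\pi k\omega^2)$ and multiplies by $(1-e^{-i\omega/k})/(i\omega/k)$. Since $|\widehat K|\le\min(1,1/|\omega|)$, it follows that
\begin{equation}\label{Kk}
|\widehat K_k(\omega)|\le\min(1,5/|\omega|),\qquad \widehat K_k\to\widehat K\ \text{ almost everywhere}.
\end{equation}
For $n=(j,k)\in\mathbb Z\times\{5,6,\dots\}$, let
\[
h_n=e^{j/k},\qquad s_n=h_ne^{k/2},\qquad Z^n_t(x)=\int K_k'(u)\,x_{t-h_nu}\,du\quad(t\ge s_n).
\]
Note that $s_n\ge2(k+1)h_n$. For absolutely continuous $x$ we have $Z^n_t(x)=\int K_k((t-s)/h_n)\dot x_sds$. When $d=1$ we write $Z^n_t=Z^n_t(X)$ and
\[
c_n(t)=Z^n_t(\gamma_t)=D_tZ^n_t=E_\theta[Z^n_tB_t].
\]

The index that suits a given pair $(T,\rho)$ is defined by
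\begin{equation}\label{choice}
\bar h=(pA/\rho)^{1/(2-2H)},\qquad k=\lceil\log(T/\bar h)\rceil,\qquad j=\lceil k\log\bar h\rceil .
\end{equation}
As $\eta\to\infty$, we have $k\to\infty$ and $h_n/\bar h\to1$, and
\begin{equation}\label{rel}
h_ne^{k-2}\le T\le h_ne^k,\qquad h_n^2\rho\sim pA\,h_n^{2H},\qquad Ah_n^{2H}\sim C_H\rho^{-p}.
\end{equation}

\begin{lemma}\label{l3}
Let $d=1$. Then $c_*:=\sup_n\sup_{t\ge s_n}|c_n(t)|h_n^{-2H}$ is finite. For $n$ given by (\ref{choice}), as $\eta\to\infty$,
\begin{align*}
\int_{s_n}^Tc_n(t)dt&=(A+o(1))\,Th_n^{2H},\\
E_\theta\int_{s_n}^T(Z^n_t)^2dt&\le\big((1-p)A+o(1)\big)Th_n^{2H}+h_n^2\int_0^T\dot\theta_t^2dt ,
\end{align*}
where the terms $o(1)$ do not depend on $\theta\in M$.
\end{lemma}

\begin{proof}
The formula for $\dot\gamma_t$ gives
\[
c_n(t)=h_n^{2H}A_k+H\int K_k\Big(\frac{t-s}{h_n}\Big)s^{2H-1}ds,\qquad A_k=-\frac12\int K_k'(u)|u|^{2H}du .
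\]
Only $s\ge t/2$ contributes to the integral in $s$. The second term is therefore bounded in absolute value by $\sqrt k\,h_nt^{2H-1}\le\sqrt k\,e^{-k(1/2-H)}h_n^{2H}$. Since $\int K_k'=0$ and $\frac12|u|^{2H}=\int(1-e^{-i\omega u})Nd\omega$, we have
\[
A_k=\int i\omega\widehat K_k(\omega)Nd\omega,\qquad \operatorname{Var}Z^n_t=h_n^{2H}\int|\omega\widehat K_k(\omega)|^2Nd\omega .
\]
By (\ref{Kk}), (\ref{ids}) and dominated convergence, these two integrals tend to $A$ and $(1-p)A$. Finally, $|\widehat K_k|\le1$ and Plancherel's theorem give $\int_{s_n}^TZ^n_t(\theta)^2dt\le h_n^2\int_0^T\dot\theta_t^2dt$.
\end{proof}

Here is our first main result.

\begin{theorem}\label{t1}
Let $H<\frac12$ and $d\ge1$. As $\eta=\rho T^{2-2H}\to\infty$,
\[
\G^{\rm ad}(T,\rho)\sim d\,C_H\,T\rho^{-p},\qquad \G^{\rm all}(T,\rho)\sim d\,C_H^*\,T\rho^{-p}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the gain is attainable.} Choose $n$ by (\ref{choice}) and let $\delta^i_t=X^i_t-Z^n_t(X^i)1_{\{t\ge s_n\}}$. By Lemma \ref{l3} and (\ref{rel}), uniformly on $M_T(\rho)$,
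\[
\G_T(\theta,\delta)\ge dTh_n^{2H}\big(2A-(1-p)A-pA-o(1)\big)=(1-o(1))\,dC_HT\rho^{-p}.
\]

\emph{Step 2: a Gaussian prior.} Fix $\varepsilon>0$ and $R>1$; the constants in Steps 2 and 3 may depend on them. By (\ref{scale}), it suffices to prove the converse bound for $\rho=(1+\varepsilon)pA$ and $T\to\infty$. Put
\[
\varphi(s)=\int_{|\omega|\le R}(1-\cos\omega s)Nd\omega,\qquad\text{so that}\qquad
\dot\varphi(s)=2c_Hs^{2H-1}\int_0^{Rs}\frac{\sin u}{u^{2H}}du .
\]
Then $|\dot\varphi(s)|\le C\min(1,s^{2H-1})$, and hence $\int_0^T\dot\varphi^2ds\le CT^{2H}$.

Let the coordinates of $\theta$ be independent copies of $\int_0^t\xi_sds+R\chi\varphi(t)$. Here $\xi$ is a centered stationary Gaussian process with covariance $\int e^{i\omega u}f(\omega)d\omega$, and $\chi$ is an independent standard normal variable. The paths of $\theta$ are smooth and belong to $M$. The term $R\chi\varphi$ prevents the estimator from exploiting the known value $\theta_0=0$.

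Fix $t\le T$ and one coordinate, whose index we omit. Consider a finite sum $\ell(x)=\sum a_lx_{t_l}$ with $t_l\in[0,t]$. Since $X_0=0$, we may assume $\sum a_l=0$. The function $U(z)=\sum a_le^{-z(t-t_l)}$ then satisfies the hypothesis of Lemma \ref{l2}; this is where adaptedness is used. From (\ref{spec}),
\begin{align*}
E[\ell(X)^2]&=\int|U(i\omega)|^2\big(N+f/\omega^2\big)d\omega+R^2\ell(\varphi)^2,\\
E[\ell(X)B_t]&=\int U(i\omega)Nd\omega+\ell(\varphi)-\int_{|\omega|>R}e^{i\omega t}U(i\omega)Nd\omega .
\end{align*}
Set $\varepsilon_R=R^{-1}+(\int_{|\omega|>R}Nd\omega)^{1/2}$. By (\ref{dual}) and the Cauchy--Schwarz inequality,
\[
|E[\ell(X)B_t]|\le(\sqrt A+\varepsilon_R)\,E[\ell(X)^2]^{1/2}.
\]
The pair $(X,B)$ is centered Gaussian, so $E[B_t\mid X_s,\,s\le t]$ is an $L^2$ limit of such sums. Its $L^2$ norm is thus at most $\sqrt A+\varepsilon_R$. The coordinates are independent, so (\ref{bayes}) shows that every adapted estimator has Bayes risk at least
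\begin{equation}\label{br}
\frac{dT^{2H+1}}{2H+1}-dT(\sqrt A+\varepsilon_R)^2 .
\end{equation}

\emph{Step 3: concentration on the ball.} By (\ref{ids}), the Gaussian vector $\dot\theta\in L^2([0,T];\mathbb R^d)$ satisfies $E\|\dot\theta\|_{L^2}^2=dTpA+O(T^{2H})$. If $u$ is a unit vector of $L^2([0,T])$, then $|\widehat u|^2\le T$ and $\int|\widehat u|^2d\omega=2\pi$. So (\ref{fb}) gives
\[
\operatorname{Var}\int_0^Tu_s\xi_sds=\int|\widehat u|^2fd\omega\le T\int_{|\omega|\le1/T}fd\omega+2\pi\sup_{|\omega|>1/T}f\le CT^{2H}.
\]
The covariance operator of $\dot\theta$ therefore has norm $\varsigma^2\le CT^{2H}$. The Gaussian concentration inequality $P(\|\dot\theta\|_{L^2}>E\|\dot\theta\|_{L^2}+r)\le e^{-r^2/(2\varsigma^2)}$ (see \cite{Ledoux}) yields, for large $T$,
\[
P\big(\theta\notin M_T(\rho)\big)\le\exp(-cT^{1-2H}).
\]

Given an adapted $\delta$, project $\delta_t$ on the centered Euclidean ball of radius $T\sqrt{d\rho}$. This keeps it adapted and does not increase its loss on $M_T(\rho)$. Under the prior, the loss now has $L^2$ norm $O(T^3)$. By the Cauchy--Schwarz inequality, the event $\{\theta\notin M_T(\rho)\}$ contributes $o(1)$ to the Bayes risk. Hence (\ref{br}) gives $\G^{\rm ad}(T,\rho)\le dT(\sqrt A+\varepsilon_R)^2+o(1)$, and so
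\[
\limsup_{\eta\to\infty}\frac{\G^{\rm ad}(T,\rho)}{dT\rho^{-p}}\le(\sqrt A+\varepsilon_R)^2\big((1+\varepsilon)pA\big)^p .
\]
Letting $R\to\infty$ and $\varepsilon\to0$ proves the first assertion.

\emph{Step 4: arbitrary estimators.} Replace $\Psi,f,A$ by $\Psi^*,f^*,A^*$. The kernel $K_k$ is now supported in $[-k,k+1]$. Lemma \ref{l3} and Step 1 hold with the same proofs if the filter is used on $[s_n,T-kh_n]$ only. In Step 2 the times $t_l$ may range over $[0,T]$, since the starred form of (\ref{dual}) needs no analyticity. Step 3 is unchanged.
\end{proof}

\begin{corollary}
We have
\[
\tfrac12\Gamma(2H+1)(1-p)^{1-2H}\le A\le\cos(\pi H)\,A^*=\frac{\Gamma(2H+1)\sin(2\pi H)}{4\pi H(1-2H)}.
\]
In particular $C_H\to\frac12$ as $H\to0$, and $C_H\to\frac14$ as $H\to\frac12$. Moreover $C_H/C^*_H\le(\cos\pi H)^{1/(1-H)}$, so adaptedness always has a price, and this price is unbounded as $H\to\frac12$.
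\end{corollary}

\begin{proof}
The upper bound follows from $\psi(x)\le\min(x,1)$. For the lower bound take $U(z)=z/(1-p+z)$. Both $\int U(i\omega)Nd\omega$ and $\int|U(i\omega)|^2Nd\omega$ equal $a:=\frac12\Gamma(2H+1)(1-p)^{-2H}$. Lemma \ref{l2} gives $a^2\le Aa+pA^2/(1-p)^2$, which forces $A\ge(1-p)a$. Both bounds on $A$ tend to $\frac12$ at both ends of $(0,\frac12)$.
\end{proof}

The rate $\eta^{-p}$ requires both memory and $H<\frac12$.

\begin{theorem}\label{t2}
Let $d\ge1$ and $\eta\ge1$.
\begin{enumerate}
\item[i)] If $H<\frac12$, then $\G^{\rm mem}(T,\rho)\le CT^{2H+1}/\eta$. Hence $\G^{\rm mem}/\G^{\rm ad}\to0$ as $\eta\to\infty$.
\item[ii)] If $H\ge\frac12$, then $cT^{2H+1}/\eta\le\G^{\rm ad}(T,\rho)\le CT^{2H+1}/\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{scale}) we may take $T=1$ and $\rho=\eta$. On $M_1(\rho)$ we have $\int_0^1\|\theta_t\|^2dt\le d\rho/2$. For $0<a\le1$, the estimator $(1-a)X$ thus gains at least $ad/3-a^2d\rho/2$. The choice $a=1/(3\rho)$ gives the lower bound in ii).

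The upper bounds follow the van Trees argument \cite{GillLevit}. Let $\xi^i_l$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Their scores are orthogonal and have variance $\pi^2$. Take
\[
\theta^i=\sqrt\rho\sum_la_l\xi^i_l\phi_l,\qquad \phi_l(0)=0,\quad(\dot\phi_l)\text{ orthonormal in }L^2([0,1]),\quad\sum_la_l^2\le1 .
\]
This prior satisfies the energy constraint. Suppose that $\delta_t$ uses only $(X_s)_{s\in J_t}$, where $t\in J_t$, and that $\gamma_t=\sum_le_l(t)\phi_l$ on $J_t$. Let $F$ be a smooth compactly supported function of finitely many of these observations. By (\ref{stein}) and integration by parts in $\xi_l^i$,
\[
|E[FB^i_t]|=\Big|\sum_l\frac{e_l(t)}{\sqrt\rho\,a_l}E\frac{\partial F}{\partial\xi^i_l}\Big|\le\frac\pi{\sqrt\rho}\Big(\sum_l\frac{e_l(t)^2}{a_l^2}\Big)^{1/2}E[F^2]^{1/2}.
\]
Such $F$ are dense in $L^2(\sigma(X_s,s\in J_t))$. By (\ref{bayes}), the guaranteed gain is at most $d\pi^2\rho^{-1}\int_0^1\sum_le_l(t)^2a_l^{-2}dt$. It remains to make this integral finite with a prior carried by $M$.

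For i), take $J_t=\{t\}$ and a single function $\phi_0$ proportional to $t^{H+1/2}$. Then $e_0(t)$ is proportional to $t^{H-1/2}$, which is square integrable. For $H=\frac12$, take $J_t=[0,t]$ and the single function $\phi_0(s)=s$, so that $e_0=1$.

For $H>\frac12$, take $J_t=[0,1]$ and let $(\dot\phi_l)_{l\ge0}$ be the cosine basis. We have $\ddot\gamma_t(s)=H(2H-1)(s^{2H-2}-|t-s|^{2H-2})$, and $\int_a^b|s|^{2H-2}e^{i\omega s}ds=O(|\omega|^{1-2H})$ uniformly in $a,b$. One integration by parts gives $|e_l(t)|\le C(1+l)^{-2H}$. Choose $a_l^2=c(1+l)^{-r}$ with $2H<r<4H-1$. The integral is then finite. Also $\sum l^{2H-1}a_l^2<\infty$, so $\dot\theta^i$ belongs to the $L^2$ Sobolev space of order $H-\frac12$ on $[0,1]$. For orders in $(0,\frac12)$ this space is the image of $L^2$ under the Riemann--Liouville integral of the same order \cite[\S18]{SKM}. Thus $\theta\in M$.
\end{proof}

\section{An optimal superefficient James--Stein type estimator}

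The linear filter of Theorem \ref{t1} depends on $(T,\rho)$, and its risk is unbounded on $M$. In this section we remove both defects. We assume $H<\frac12$, and $d=1$ until the last step.

The estimator subtracts two terms from $X$. The first is a James--Stein type term whose gain is positive on every horizon. The second mixes the filters $Z^n$ according to their past performance. Trying a new filter has a cost, and we give each filter an initial weight so small that the gain already earned by the first term pays for it.

We begin with the first term. For $L\ge2$ put
\[
\kappa=H\int_0^1s^L\big(s^{2H-1}+(1-s)^{2H-1}\big)ds\in(0,1).
\]
We have $\kappa\ge cL^{-2H}$ with $c$ independent of $L$. Since $2H<1$, we can fix $L$ such that $\kappa(L-1)\ge256$. Let $\alpha=\kappa/8$ and
\[
Y_t=X_t-\frac L{t^L}\int_0^ts^{L-1}X_sds,\qquad v_t=1+\frac1{t^{2H+1}}\int_0^tY_s^2ds .
\]
For an absolutely continuous path, $Y_t=\int_0^t(s/t)^LdX_s$. We abbreviate
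\[
r_t=t^{2H}v_t^{-2},\qquad y_t=Y_t^2v_t^{-3}.
\]

\begin{lemma}\label{l4}
For every continuous path, all $0<s\le t$ and all $T>0$,
\[
|D_tv_s|\le\alpha s^Hv_s^{1/2},\qquad D_t\big(\alpha Y_tv_t^{-2}\big)\ge\alpha^2(7r_t-y_t),\qquad\int_0^Ty_tdt\le3\int_0^Tr_tdt .
\]
\end{lemma}

\begin{proof}
For $a<t$, the quantity $\dot\gamma_t(a)$ is positive and decreasing in $t$. Hence, for $u\le s\le t$,
\[
0\le D_tY_u\le D_sY_u\le D_uY_u=\kappa u^{2H}.
\]
By Fubini's theorem,
\[
\int_0^sD_sY_u\,du=\int_0^s\dot\gamma_s(a)\,a^L\int_a^su^{-L}du\,da\le\frac{s^{2H+1}}{L-1}.
\]
Therefore $\int_0^s(D_tY_u)^2du\le\kappa s^{4H+1}/(L-1)\le\alpha^2s^{4H+1}/4$, and the Cauchy--Schwarz inequality gives the first bound. It follows that
\[
D_t(\alpha Y_tv_t^{-2})\ge8\alpha^2r_t-2\alpha^2t^H|Y_t|v_t^{-5/2}=\alpha^2\big(8r_t-2\sqrt{r_ty_t}\big),
\]
which gives the second. Finally, $Y_t^2=t^{2H+1}\dot v_t+(2H+1)t^{2H}(v_t-1)$, so
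\[
y_t\le-\tfrac12\tfrac d{dt}\big(t^{2H+1}v_t^{-2}\big)+\tfrac32(2H+1)r_t .
\]
Integrate over $(0,T)$, using $v_t\ge1$ and $2H+1<2$.
\end{proof}

We now define the second term. For $n=(j,k)$ as in Section 3, set
\[
b_n=kh_n^H,\quad\sigma_n=h_ne^{-k/H},\quad\tau_n=h_n^{2H+1}e^{k(H+1/2)},\quad q_n=\frac{\alpha^2\sigma_n^{2H+1}}{2^k(k+6)\tau_n}.
\]
Let $C_0=3+2c_*$. For $t\ge s_n$, define a truncated filter, a deterministic penalty and a score:
\begin{gather*}
\zeta_n(t)=b_n\tanh(Z^n_t/b_n),\qquad
\beta_n(t)=\frac{4C_0b_n^{2+1/H}t^{2H}}{\tau_n}+\frac{b_n^4}{4\alpha^2t^{2H}},\\
S_n(t)=\tau_n\log\frac{q_n}{v_{\sigma_n}^2}+\int_{s_n}^t\Big[2c_n(s)-\Big(1+\frac{2c_n(s)}{b_n^2}\Big)\zeta_n(s)^2-\beta_n(s)\Big]ds .
\end{gather*}
Since $\tanh'=1-\tanh^2$, we have
\begin{equation}\label{Sdot}
\dot S_n(t)=2D_t\zeta_n(t)-\zeta_n(t)^2-\beta_n(t).
\end{equation}
By (\ref{stein}), $S_n$ is thus a penalized unbiased estimate of the gain of $\zeta_n$. The weights are
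\[
w_n(t)=e^{(S_n(t)-\lambda_t)/\tau_n},\qquad
\lambda_t=\inf\Big\{\lambda\ge0:\sum_{n:\,s_n\le t}e^{(S_n(t)-\lambda)/\tau_n}\le1\Big\},
\]
with $w_n(t)=0$ if this set is empty. Their sum is at most one. If $s_n\le t$, then
\begin{equation}\label{bn}
b_n=ke^{-kH/2}s_n^H\le Ct^H .
\end{equation}
Hence the following series converges, and it defines an adapted estimator:
\begin{equation}\label{est}
\widehat\delta_t=X_t-\frac{\alpha Y_t}{v_t^2}-\sum_{n:\,s_n\le t}w_n(t)\zeta_n(t).
\end{equation}
For $d>1$ we apply (\ref{est}) to each coordinate. The result is then also adapted in the coordinatewise sense of \cite{EOO}.

\begin{theorem}\label{t3}
Let $H<\frac12$ and $d\ge1$. The estimator $\widehat\delta$, which depends only on $H$, has the following properties.
\begin{enumerate}
\item[i)] For every $T>0$ and every continuous drift $\theta$, $\ \R_T(\theta,\widehat\delta)<\R_T(\theta,X)$.
\item[ii)] As $\rho T^{2-2H}\to\infty$,
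\[
\inf_{\theta\in M_T(\rho)}\G_T(\theta,\widehat\delta)\sim d\,C_H\,T\rho^{-p}\sim\G^{\rm ad}(T,\rho).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In Steps 1 to 3 we restrict $n$ to a finite set $I$, both in (\ref{est}) and in the definition of $\lambda_t$. We write $X-g$ for the resulting estimator. Sums at time $t$ run over those $n\in I$ with $s_n\le t$.

\emph{Step 1: the derivative of the weights.} Since $\dot\gamma_t\ge0$ on $(0,t)$,
\[
\int_{s_n}^t|D_tZ^n_s|ds\le h_n\|K_k\|_1\int_0^t\dot\gamma_t(u)du\le\sqrt k\,h_nt^{2H}.
\]
By Lemma \ref{l4}, the first term of $S_n(t)$ has a derivative bounded in absolute value by $2\alpha\tau_n\sigma_n^H\le h_n^{3H+1}\le h_n^{H+1}t^{2H}$. We also have $|\zeta_n|\le b_n$ and $|2c_n/b_n^2|\le 2c_*/k^2\le c_*$. Therefore
\[
|D_tS_n(t)|\le h_n^{H+1}t^{2H}+2(1+c_*)b_n\sqrt k\,h_nt^{2H}\le C_0b_n^{1+1/H}t^{2H}=:\ell_n .
\]

Put $a_n=w_n/\tau_n$. The number $\lambda_t$ is the positive part of the root of $\sum e^{(S_n-\lambda)/\tau_n}=1$, and this root is a smooth function of the scores. Almost surely, then, $D_t\lambda_t$ equals either $0$ or $\sum a_nD_tS_n/\sum a_n$. Since $D_tw_n=a_n(D_tS_n-D_t\lambda_t)$,
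\begin{equation}\label{Dw}
\Big|\sum\zeta_nD_tw_n\Big|\le\sum a_nb_n\ell_n+\frac{(\sum a_nb_n)(\sum a_n\ell_n)}{\sum a_n}\le2\sum w_n\frac{b_n\ell_n}{\tau_n}.
\end{equation}
The last step is Chebyshev's sum inequality. It applies because $\ell_n$ is an increasing function of $b_n$.

\emph{Step 2: the gain.} Two applications of $2ab\le a^2+b^2$ give
\[
2\alpha|Y_t|v_t^{-2}b_n\le\alpha^2y_t+\frac{b_n^2}{v_t}\le\alpha^2(y_t+r_t)+\frac{b_n^4}{4\alpha^2t^{2H}} .
\]
Since $\sum w_n\le1$ and $(\alpha Y_tv_t^{-2})^2\le\alpha^2y_t$, it follows that
\[
g_t^2\le\alpha^2(2y_t+r_t)+\sum w_n\Big(\zeta_n^2+\frac{b_n^4}{4\alpha^2t^{2H}}\Big).
\]
Combine this with Lemma \ref{l4}, (\ref{Dw}) and (\ref{Sdot}). The two error terms are exactly the two terms of $\beta_n$, so
\[
2D_tg_t-g_t^2\ge\alpha^2(13r_t-4y_t)+\sum w_n(t)\dot S_n(t).
\]
The bounds above also show that $g_t\in L^2$ and $D_tg_t\in L^1$. By (\ref{stein}) and the last bound of Lemma \ref{l4},
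\begin{equation}\label{g1}
\G_T(\theta,X-g)=\int_0^TE_\theta[2g_tB_t-g_t^2]dt\ge E_\theta\Big[\alpha^2\int_0^Tr_tdt+\int_0^T\sum w_n\dot S_n\,dt\Big].
\end{equation}

\emph{Step 3: paying for the new filters.} Consider
\[
\Phi_t=\max\Big\{\sum x_n\big(S_n(t)+\tau_n(1-\log x_n)\big):\ x_n\ge0,\ \sum x_n\le1\Big\}.
\]
It vanishes before the first time $s_n$. It satisfies $\Phi_t\ge0$, and $\Phi_t\ge S_n(t)$ when $s_n\le t$. The objective is strictly concave, and the Lagrange conditions show that its maximizer is $(w_n(t))$. As a function of the scores, the maximum is therefore convex and differentiable, with gradient $(w_n)$. Hence $\dot\Phi_t=\sum w_n\dot S_n$ between the times $s_n$. The arrival of the index $n$ increases $\Phi$ by at most
\[
\max_{x\ge0}\,x\big(S_n(s_n)+\tau_n(1-\log x)\big)=\tau_ne^{S_n(s_n)/\tau_n}=\tau_nq_nv_{\sigma_n}^{-2}.
\]
Consequently
\begin{equation}\label{g2}
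\int_0^T\sum w_n\dot S_n\,dt\ge\Phi_T-\sum_{n:\,s_n\le T}\tau_nq_nv_{\sigma_n}^{-2}.
\end{equation}

The function $t^{2H+1}v_t$ is increasing. For $t\le\sigma$ this gives $r_t\ge\sigma^{2H}(t/\sigma)^5v_\sigma^{-2}$, because $6H+2<5$. Thus
\[
\int_{\sigma e^{-1/k}}^\sigma r_tdt\ge\frac{1-e^{-6/k}}6\,\sigma^{2H+1}v_\sigma^{-2}\ge\frac{\sigma^{2H+1}}{k+6}\,v_\sigma^{-2}.
\]
For fixed $k$, the intervals $(\sigma_ne^{-1/k},\sigma_n)$ are disjoint as $j$ varies, and they lie in $(0,T)$ when $s_n\le T$. By the definition of $q_n$, the last sum in (\ref{g2}) is at most $\alpha^2\sum_{k\ge5}2^{-k}\int_0^Tr_tdt$. With (\ref{g1}), we obtain for every $n\in I$ with $s_n\le T$
\begin{equation}\label{oracle}
\G_T(\theta,X-g)\ge\frac{\alpha^2}2E_\theta\int_0^Tr_tdt+\max\big\{0,E_\theta S_n(T)\big\}.
\end{equation}

\emph{Step 4: the full family.} Let $I$ increase to the whole index set. The corresponding multipliers increase to $\lambda_t\in[0,\infty]$, so each weight converges to $w_n(t)$. By the formula in (\ref{bn}), for any $\varepsilon>0$ only finitely many $n$ satisfy both $s_n\le t$ and $b_n>\varepsilon$. The other indices contribute at most $\varepsilon$ to $|\sum w_n\zeta_n|$. Hence this sum converges pointwise to the series in (\ref{est}), and it is bounded by $Ct^H$. By dominated convergence, (\ref{oracle}) holds for $\widehat\delta$ and every $n$ with $s_n\le T$. Since $r_t>0$, this proves i) for $d=1$.

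\emph{Step 5: optimality.} Let $\theta\in M_T(\rho)$, and choose $n$ by (\ref{choice}). All estimates below are uniform in $\theta$ as $\eta\to\infty$. For $s_n\le t\le T$, (\ref{rel}) gives
\[
\beta_n(t)\le Ch_n^{2H}\big(k^{2+1/H}e^{-k(1/2-H)}+k^4e^{-kH}\big)=o(h_n^{2H}).
\]
By self-similarity and the Cauchy--Schwarz inequality, $E_\theta Y_s^2\le Cs^{2H}+sT\rho$. So $E_\theta v_{\sigma_n}\le C+\eta\le Ce^{2k}$. Also $|\log q_n|\le Ck$. By Jensen's inequality, the first term of $S_n(T)$ has expectation at least $-Ck\tau_n$, and
\[
k\tau_n\le Cke^{-k(1/2-H)}Th_n^{2H}=o(Th_n^{2H}).
\]
Finally $\zeta_n^2\le(Z^n)^2$ and $|2c_n/b_n^2|\le2c_*/k^2$. Lemma \ref{l3} and (\ref{rel}) now yield
\[
E_\theta S_n(T)\ge Th_n^{2H}\big(2A-(1-p)A-pA-o(1)\big)=(1-o(1))\,C_HT\rho^{-p}.
\]
By (\ref{oracle}), the same lower bound holds for $\G_T(\theta,\widehat\delta)$.

\emph{Step 6: dimension $d$.} The gains of the coordinates add, which proves i). For ii), fix $\varepsilon>0$. Given $\theta\in M_T(\rho)$, put $\rho_i=\varepsilon\rho+T^{-1}\int_0^T(\dot\theta^i_t)^2dt$. Since $\rho_iT^{2-2H}\ge\varepsilon\eta$, Step 5 applies uniformly to each coordinate. The function $x\mapsto x^{-p}$ is convex and decreasing, so
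\[
\G_T(\theta,\widehat\delta)\ge(1-o(1))\,C_HT\sum_{i=1}^d\rho_i^{-p}\ge(1-o(1))\,dC_HT\big((1+\varepsilon)\rho\big)^{-p}.
\]
Let $\varepsilon\to0$. The matching upper bound is Theorem \ref{t1}.
\end{proof}

Dividing the observation by the noise level gives the small noise form of Theorems \ref{t1} and \ref{t3}.

\begin{corollary}
Let $H<\frac12$ and $X=\theta+\varepsilon B$, with $\varepsilon>0$ known. The estimator $\varepsilon\,\widehat\delta(X/\varepsilon)$ dominates $X$ on every horizon. For all fixed $T,\rho>0$, its maximal risk on $M_T(\rho)$ and the minimax risk of adapted estimators on $M_T(\rho)$ both equal
\[
\frac{dT^{2H+1}}{2H+1}\,\varepsilon^2-(1+o(1))\,d\,C_H\,T\rho^{-H/(1-H)}\,\varepsilon^{2/(1-H)}\qquad(\varepsilon\to0).
\]
\end{corollary}

\end{document}
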